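\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Egen}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Rates for Learning Hamilton--Jacobi Operators\\ at Every Viscosity and Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz operators cannot be learned at an algebraic rate, while holomorphic operators can. The solution operators of optimal control lie in between: they form shocks, and they lose differentiability as the viscosity $\kappa$ tends to zero. We determine, up to logarithmic factors, the minimax risk for the class of all operators that are linearized by the Cole--Hopf transform, and for its inviscid limit, the max-plus linear operators. The result holds in every dimension and for every H\"older class of inputs. It is uniform in the viscosity, the noise level and the solver error, and it is attained by least squares over log-sum-exp networks. For smooth inputs the learning curve has three phases, and small viscosity costs a factor $\kappa^{-d/2}$ in effective dimension, although the transform has condition number $e^{\Theta(1/\kappa)}$. For Lipschitz inputs in growing dimension $d$, polynomially many samples suffice if and only if $1/\kappa=O(\log d)$.
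\end{abstract}

\section{Introduction}

Operator learning estimates a map between function spaces, usually the solution map of a partial differential equation (PDE), from input--output pairs. Its statistical theory is well developed at two extremes. For general Lipschitz operators no method converges at an algebraic rate \cite{KLM,Liu}. For linear operators \cite{CS} and holomorphic operators \cite{ADM,HWZ}, algebraic upper and lower bounds are known. The survey of Brugiapaglia, Franco and Nelsen \cite[\S4]{BFN} poses three problems about the ground in between. They ask for relevant operator classes with algebraic minimax complexity, whether empirical risk minimization is minimax optimal beyond holomorphic classes, and for minimax rates that track the noise level down to zero, as is known for function approximation \cite{DNPPS}.

Hamilton--Jacobi equations are a natural test for these problems. Their solution operator sends a terminal reward to the optimal value function. At viscosity $\kappa>0$ it is in general holomorphic only on a complex neighborhood of width $O(\kappa)$, and at $\kappa=0$ it is not differentiable.

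Most of the existing theory for these operators concerns approximation. Networks that express Hopf--Lax type formulas appear in \cite{DLM}, log-sum-exp networks in \cite{CGP}, and optimal rates for max-plus expansions in \cite{GMQ}. The Cole--Hopf transform is used for DeepONets in \cite{Deng}. HJ-Net \cite{LS} has algebraic size while solutions remain classical, and \cite{LMHM} treats shocks for particular families of initial data. On the statistical side, \cite{CSW} proves polynomial sample bounds for equations that admit stable spectral schemes. At $\kappa=0$ the problem is related to convex regression, where entropy bounds and minimax rates are classical \cite{Bro,HW}. To our knowledge, the following question has remained open.

\begin{center}
\emph{How many samples are needed to learn an unknown Hamilton--Jacobi operator,\\ as a function of the viscosity and the noise?}
\end{center}

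We start from an idea of Chen, Wang and Yang \cite{CWY}. They observed that several PDE operators are compositions of linear maps and pointwise nonlinearities, with the Cole--Hopf formula as their nonlinear example. Each output coordinate can then be fitted by a small network, and the exponent of the sample size does not depend on the discretization. Their Burgers estimate is an upper bound in one dimension, at fixed viscosity and short time, and its noise term does not decay.

We keep this factorization and the coordinatewise fit. The difficulty is that composing the Lipschitz bounds of the exponential and the logarithm costs $e^{\Theta(1/\kappa)}$. We show that for smooth inputs, whatever the unknown linear map, the domain splits into $O(\kappa^{-d/2})$ cells on which the factorization is well conditioned.

\subsection{Our contributions}

\begin{itemize}[label=$\circ$]
\item We find the minimax risk as a joint function of the sample size, the viscosity, the noise level and the solver error (Theorem~\ref{thm:rate}). Least squares over log-sum-exp networks attains it up to logarithms. This answers the three problems of \cite{BFN} for this class, in the distribution-free setting with random design.
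\item We find the network width needed for a given accuracy and prove a matching interpolation bound (Theorem~\ref{thm:width}). No regularity of the unknown coefficients is used.
\item We locate the viscosity at which the curse of dimensionality sets in. It is of order $1/\log d$ (Theorem~\ref{thm:highd}).
\item We apply the bounds to controlled diffusions, first-order equations and entropy-regularized dynamic programming. For the forced Burgers equation we obtain an $L^1$ error $n^{-1/2}$, up to logarithms, uniformly in $\kappa\in[0,1]$ and after shocks form.
\end{itemize}

Several tools in the proofs are adapted from earlier work. The cell decomposition is a functional form of the economic cap covering of convex bodies \cite{BL}, counted by a volume product in the spirit of \cite{AFM}. The reweighting on each cell is a form of sensitivity sampling \cite{LSch}. Stratified sampling and random cubature come from \cite{BLi,Mak}, and the passage from training to test error follows margin bounds \cite{Bar}. Factors of the form $\kappa^{-d/2}$ are also familiar from entropic optimal transport \cite{Gen}.

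\subsection{Organization}

Section~\ref{sec:setup} gives the model and the main theorems. Section~\ref{sec:pde} applies them to specific equations, and Section~\ref{sec:limits} discusses their scope. All proofs are in the appendix.

\section{Problem setup and main results}\label{sec:setup}

{\bf Notations.} Let $\T^d=\R^d/\Z^d$. Write $s>0$ as $s=j+\alpha$ with $j$ an integer and $0<\alpha\le1$. The norm $\|u\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $j$ and the $\alpha$-H\"older seminorms of those of order $j$. We put
\[
\U=\{u:\|u\|_{C^s(\T^d)}\le1\},\qquad r=\min\{s,2\},\qquad L=\log(en),
\]
where $n\ge2$ is the sample size. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and $s$.

\subsection{Operator learning and loss functions}

Fix $\kappa\in[0,1]$. A \emph{Cole--Hopf functional} is a map $F:C(\T^d)\to\R$ of the form
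\begin{equation}\label{eq:F}
F(u)=\kappa\log\int e^{u/\kappa}\,d\mu\quad(\kappa>0),\qquad
F(u)=\sup_y\,\{u(y)+c(y)\}\quad(\kappa=0).
\end{equation}
Here $\mu$ is any finite nonzero positive measure, and $c:\T^d\to[-\infty,\infty)$ is any function with a finite supremum. Such an $F$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in the sup norm. Let $\F_B$ be the set of these functionals with $|F(0)|\le B$.

Outputs are bounded measurable functions on a probability space $X$, such as the torus or a mesh of any resolution.

\begin{assumption}[Operator]\label{as:op}
For every $x\in X$, the map $u\mapsto\Phi(u)(x)$ belongs to $\F_1$.
\end{assumption}

\begin{assumption}[Data]\label{as:data}
The inputs $u_1,\dots,u_n$ are i.i.d.\ from a distribution $\gamma$ on $\U$, and
\[
v_i=\Phi(u_i)+\xi_i+e_i .
\]
The random fields $\xi_i$ are independent of each other and of the inputs, and $\E e^{t\xi_i(x)}\le e^{\sigma^2t^2/2}$ for all $t$ and $x$. The solver errors $e_i$ are arbitrary subject to $\|e_i\|_\infty\le\tau$. All fields are jointly measurable, and $\sigma,\tau\in[0,1]$.
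\end{assumption}

The generalization error and the minimax risk are
\[
\Egen(\widehat\Phi)=\E\,\E_{u\sim\gamma}\|\widehat\Phi(u)-\Phi(u)\|^2_{L^2(X)},\qquad
\Risk_n=\inf_{\widehat\Phi}\,\sup\Egen(\widehat\Phi).
\]
The infimum is over all estimators. The supremum is over all operators, input distributions and errors allowed by the two assumptions.

We use networks with $k$ sensors $y_j\in\T^d$ and offsets $c_j\in\R$:
\begin{equation}\label{eq:net}
G(u)=\kappa\log\sum_{j=1}^k e^{(u(y_j)+c_j)/\kappa}\quad(\kappa>0),\qquad
G(u)=\max_{j\le k}\,\{u(y_j)+c_j\}\quad(\kappa=0).
\end{equation}
Let $\N_k$ be the finite set of such networks with at most $k$ terms whose parameters are rounded as follows. The sensors lie on the grid of mesh $1/\lceil(8dn)^{1/\min\{s,1\}}\rceil$. The offsets are multiples of $1/(8n)$ in $[-5-\log(8kn),\,3]$. The estimator is
\begin{equation}\label{eq:erm}
\widehat\Phi(u)(x)=\widehat G_x(u),\qquad
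\widehat G_x\in\operatorname*{argmin}_{G\in\N_k\cap\F_2}\ \sum_{i=1}^n\big(G(u_i)-v_i(x)\big)^2,
\end{equation}
with ties broken by a fixed order.

\subsection{Main results}

The effective dimension of the problem at accuracy $t\in(0,1]$ is
\begin{equation}\label{eq:D}
D(t)=M_t+\Big(\frac{M_t}{t^2}\Big)^{\frac d{d+2s}},\qquad M_t=\max\{t,\kappa\}^{-d/r}.
\end{equation}
It is continuous and nonincreasing, and $D(t)\le2t^{-d/r}$. For $\kappa>0$ we write $M=\kappa^{-d/r}$.

\begin{theorem}\label{thm:width}
There are constants $C,c>0$ such that the following hold for every $\kappa\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item Let $\eps\in[1/n,1]$ and $k(\eps)=\lceil CL^{d+1+d/r}D(\eps)\rceil$. For every $F\in\F_2$ and any $2n$ inputs in $\U$, some $G\in\N_{k(\eps)}$ satisfies $|G-F|\le\eps$ at all these inputs.
\item Let $t\in(0,1]$. There are an integer $K\ge cD(t)$, inputs $w_0,\dots,w_K\in\U$ and numbers $b_0,\dots,b_K$ such that, for each $\omega\in\{\pm1\}^K$, some $F_\omega\in\F_{3/4}$ of the form \eqref{eq:net} satisfies
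\begin{equation}\label{eq:cube}
F_\omega(w_0)=b_0,\qquad F_\omega(w_i)=b_i+\eps\omega_i\quad(1\le i\le K),
\end{equation}
with $\eps=ct$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rate}
Put $\theta=\sigma^2/n$ and
\[
\rho_n=\frac1n+\min\Big\{n^{-\frac{2r}d},\ \frac{\kappa^2M}n\Big\}
+\min\Big\{\theta^{\frac{2r}{d+2r}},\ \ \theta M+\theta^{\frac{d+2s}{2d+2s}}M^{\frac d{2d+2s}}\Big\},
\]
where each minimum means its first entry when $\kappa=0$. For all $n\ge2$ and all $\kappa,\sigma,\tau\in[0,1]$,
\[
\tau^2+\rho_n\ \lesssim\ \Risk_n\ \lesssim\ \tau^2+L^{d+3+d/r}\rho_n .
\]
The upper bound is attained by \eqref{eq:erm} with $k=k(\max\{t_*,1/n\})$, where $t_*$ solves $t_*^2=\theta D(t_*)$, and $t_*=0$ if $\sigma=0$.
\end{theorem}

\begin{remark}
For $\sigma=1$ and $\tau=0$ the learning curve is as follows.
\[
\begin{array}{l|l|l}
\text{phase}&\text{sample size}&\text{risk, up to logarithms}\\ \hline
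\text{inviscid}&n\le\kappa^{-(d+2r)/r}&n^{-2r/(d+2r)}\\
\text{parametric}&\kappa^{-(d+2r)/r}\le n\le\kappa^{-(d+2s)/r}&M/n\\
\text{viscous}&n\ge\kappa^{-(d+2s)/r}&M^{d/(2d+2s)}\,n^{-(d+2s)/(2d+2s)}
\end{array}
\]
Viscosity does not help until the root mean square error reaches $\kappa$. Before that point, input smoothness beyond two derivatives does not help either. The middle phase occurs only when $s>2$. In the last phase the exponent exceeds $1/2$ in every dimension.
\end{remark}

\begin{remark}\label{rem:interp}
When $\sigma=0$, no width constraint is needed. Every measurable choice of $\widehat G_x\in\F_2$ with $\max_i|\widehat G_x(u_i)-v_i(x)|\le2\tau+1/n$ attains the upper bound. For $\kappa>0$, finding one is a linear feasibility problem in the weights of $\mu$ on the sensor grid. For $\kappa=0$, one can take the usual max-plus solution $c(y)=\min\{1,\min_i(v_i(x)-u_i(y))\}$.
\end{remark}

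\subsubsection*{Estimates in high dimension}

We now make the dependence on $d$ explicit. Let $|\cdot|_\infty$ be the periodic sup distance on $\T^d$. Replace $\U$ by the functions that are bounded by $1$ and $1$-Lipschitz for this distance, and call the resulting minimax risk $\Risk_{n,d}$.

\begin{theorem}\label{thm:highd}
Let $\kappa\in(0,1]$ and $\Gamma=d\kappa^{-1}e^{1/(2\kappa)}\log^3(edn)$. For $0<\eps<1/4$ put $K=\min\{2^d-1,\lfloor\frac12e^{(1/2-2\eps)/\kappa}\rfloor\}$. With an absolute constant $C$,
\[
\frac{\eps^2}{16}\min\Big\{1,\frac K{2n}\Big\}\ \le\ \Risk_{n,d}\ \le\ C\Big(\tau^2+\sigma\sqrt{\frac\Gamma n}+\frac\Gamma n\Big).
\]
In particular, let $\tau=0$, let $\kappa=\kappa_d$, and fix a target risk in $(0,2^{-10})$. It can be reached with a number of samples polynomial in $d$ if and only if $1/\kappa_d=O(\log d)$.
\end{theorem}

\section{Explicit bounds for equations of control and transport}\label{sec:pde}

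\subsection{Hamilton--Jacobi--Bellman equation}

On $\T^d\times(0,1]$ consider
\begin{equation}\label{eq:hjb}
v_t=\kappa\operatorname{tr}(A\nabla^2v)+\nabla v^\top A\nabla v+b\cdot\nabla v+V,\qquad v(\cdot,0)=u.
\end{equation}
The coefficients $A\succ0$, $b$ and $V$ are unknown smooth functions of $(x,t)$, and $\Phi(u)=v(\cdot,1)$.

For $\kappa>0$, the function $z=e^{v/\kappa}$ solves the linear equation $z_t=\kappa\operatorname{tr}(A\nabla^2z)+b\cdot\nabla z+Vz/\kappa$. By the maximum principle and the Riesz representation theorem, $z(x,1)$ is the integral of $e^{u/\kappa}$ against a positive measure. For $\kappa=0$, the Lax--Oleinik formula puts the viscosity solution in the second form of \eqref{eq:F}.

Assumption~\ref{as:op} therefore reduces to $\|\Phi(0)\|_\infty\le1$, which holds for instance if $\int_0^1\|V(\cdot,t)\|_\infty\,dt\le1$. Our upper bounds involve no other property of the coefficients. They cannot be improved by using the fact that $\Phi$ comes from a PDE.

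\begin{proposition}\label{prop:pde}
Let $X=\T^d$ and let $\tau>0$ be arbitrarily small. The lower bounds of Theorems~\ref{thm:rate} and~\ref{thm:highd} still hold when $\Phi$ is also required to be a solution operator of \eqref{eq:hjb}, with $b=0$ and $A$ a constant multiple of the identity.
\end{proposition}

\subsection{First-order equations}

In a deterministic control problem with terminal reward $u$, let $c_x(y)$ be the best running reward among paths from $x$ to $y$. The value is $\Phi(u)(x)=\sup_y\{u(y)+c_x(y)\}$. Under standard hypotheses it is the viscosity solution of a first-order equation with a convex Hamiltonian \cite{BCD}. If $\|\Phi(0)\|_\infty\le1$, Theorem~\ref{thm:rate} gives, up to logarithms,
\[
\Egen(\widehat\Phi)\lesssim\tau^2+n^{-\min\{1,\,2r/d\}}+(\sigma^2/n)^{2r/(d+2r)},
\]
whether or not characteristics cross.

\subsection{Burgers equation}

Consider $U_t+UU_x=\kappa U_{xx}-2V_x$ on $\T^1\times(0,1]$, with an unknown smooth potential satisfying $\int_0^1\|V(\cdot,t)\|_\infty\,dt\le1$. At $\kappa=0$ we take the entropy solution. Oleinik's estimate $U_x\le1/t+(2\|V_{xx}\|_\infty)^{1/2}$ bounds the total variation of $U(\cdot,1)$ by $B=2+2(2\|V_{xx}\|_\infty)^{1/2}$, for every $\kappa$.

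\begin{proposition}\label{prop:burgers}
Let the initial velocity have any distribution on mean-zero functions bounded by $1$. From $n$ i.i.d.\ exact pairs $(U(\cdot,0),U(\cdot,1))$ one can construct a predictor with
\[
\E\|\widehat U-U(\cdot,1)\|_{L^1}\le C(B+L^5)\,n^{-1/2},
\]
where $C$ is absolute. In particular, the bound does not depend on $\kappa\in[0,1]$.
\end{proposition}

\subsection{Entropy-regularized dynamic programming}

Let $P_x$ be the unknown law of a path started at $x$, with endpoint $Y\in\T^d$ and unknown bounded running reward $R$. The Gibbs variational principle gives
\[
\Phi(u)(x)=\sup_{P'}\big\{\E_{P'}[R+u(Y)]-\kappa\,\mathrm{KL}(P'\,\|\,P_x)\big\}=\kappa\log\E_{P_x}e^{(R+u(Y))/\kappa},
\]
as in linearly solvable control \cite{Tod}. This has the form \eqref{eq:F}. When $\|\Phi(0)\|_\infty\le1$, our upper bounds apply with no further dependence on the horizon or the dynamics.

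\section{Limitations and discussions}\label{sec:limits}

The bounds of Theorem~\ref{thm:rate} match up to a power of $\log n$ that we have not optimized. They are worst case over the input distribution and the spatial correlation of the noise, so particular distributions may allow faster rates. Proposition~\ref{prop:pde} uses smooth coefficients with no common bound. We do not determine the minimax rate when the coefficients are restricted to a fixed smoothness ball.

The estimator uses the values of $\kappa$, $s$ and $\sigma$. With random noise, \eqref{eq:erm} is a nonconvex problem, and we do not claim that it can be solved efficiently. Nonconvex Hamiltonians, and viscous equations that the Cole--Hopf transform does not linearize, are outside our class.

\begin{thebibliography}{99}\small
\bibitem{ADM} B. Adcock, N. Dexter, S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. arXiv:2406.13928, 2024.
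\bibitem{AFM} S. Arya, G. da Fonseca, D. Mount. Economical convex coverings and applications. SODA, 2023.
\bibitem{BL} I. B\'ar\'any, D. Larman. Convex bodies, economic cap coverings, random polytopes. Mathematika, 1988.
\bibitem{BCD} M. Bardi, I. Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, 1997.
\bibitem{Bar} P. Bartlett. The sample complexity of pattern classification with neural networks. IEEE Trans. Inform. Theory, 1998.
\bibitem{BLi} J. Bourgain, J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. Israel J. Math., 1988.
\bibitem{Bro} E. Bronshtein. $\eps$-entropy of convex sets and functions. Siberian Math. J., 1976.
\bibitem{BFN} S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.
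\bibitem{CGP} G. Calafiore, S. Gaubert, C. Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. IEEE Trans. Neural Netw. Learn. Syst., 2020.
\bibitem{CSW} N. Chandramoorthy, D. Sanz-Alonso, N. Waniorek. From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320, 2026.
\bibitem{CS} J. Chen, D. Sanz-Alonso. Optimal multiscale learning of linear operators. arXiv:2606.16913, 2026.
\bibitem{CWY} K. Chen, C. Wang, H. Yang. Deep operator learning lessens the curse of dimensionality for PDEs. arXiv:2301.12227, 2023.
\bibitem{DLM} J. Darbon, G. Langlois, T. Meng. Overcoming the curse of dimensionality for some Hamilton--Jacobi partial differential equations via neural network architectures. Res. Math. Sci., 2020.
\bibitem{Deng} B. Deng, Y. Shin, L. Lu, Z. Zhang, G. Karniadakis. Approximation rates of DeepONets for learning operators arising from advection--diffusion equations. Neural Networks, 2022.
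\bibitem{DNPPS} R. DeVore, R. Nowak, R. Parhi, G. Petrova, J. Siegel. Optimal recovery meets minimax estimation. Preprint, 2025.
\bibitem{GMQ} S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods. IEEE CDC, 2011.
\bibitem{Gen} A. Genevay, L. Chizat, F. Bach, M. Cuturi, G. Peyr\'e. Sample complexity of Sinkhorn divergences. AISTATS, 2019.
\bibitem{HW} Q. Han, J. Wellner. Multivariate convex regression: global risk bounds and adaptation. Preprint, 2016.
\bibitem{HWZ} L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.
\bibitem{KLM} N. Kovachki, S. Lanthaler, H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992, 2024.
\bibitem{LSch} M. Langberg, L. Schulman. Universal $\eps$-approximators for integrals. SODA, 2010.
\bibitem{LMHM} S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. ICLR, 2023.
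\bibitem{LS} S. Lanthaler, A. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
\bibitem{Liu} Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
\bibitem{Mak} Y. Makovoz. Random approximants and neural networks. J. Approx. Theory, 1996.
\bibitem{Tod} E. Todorov. Linearly-solvable Markov decision problems. NeurIPS, 2006.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{A cell decomposition}

The first lemma partitions the domain so that, for all members of a family at once, the gap to the upper envelope is nearly constant on each cell in a multiplicative sense.

\begin{lemma}\label{lem:convex}
Let $\mathcal W$ be a nonempty family of periodic $C^2$ functions on $\R^d$ with $\|\nabla^2w\|_{\rm op}\le1$, and suppose that $f_0=\sup_{w\in\mathcal W}w$ is finite. For $0<\lambda\le1$, the cube $[0,1)^d$ has a partition into $O(\lambda^{-d/2})$ cells of diameter at most $\sqrt\lambda$ such that
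\[
\lambda+(f_0-w)(y')\le9\big(\lambda+(f_0-w)(y)\big)
\]
for all $w\in\mathcal W$ and all $y,y'$ in the same cell.
\end{lemma}

\begin{proof}
Each $\nabla w$ vanishes somewhere in every unit cube, so $f_0$ is $\sqrt d$-Lipschitz. The function $f=f_0+|\cdot|^2$ is a supremum of $1$-strongly convex functions, hence is $1$-strongly convex. Let $f^*$ be its convex conjugate. Choose $p_y\in\partial f(y)$, and put $B(y,p)=f(y)+f^*(p)-p\cdot y$. Strong convexity gives
\begin{equation}\label{eq:gap}
\tfrac12|y-\nabla f^*(p)|^2\le B(y,p)\le\tfrac12|p-p_y|^2 .
\end{equation}

Let $S=\{(y,p):y\in[-1,2]^d,\ B(y,p)\le2\lambda\}$. On $S$ we have $p\cdot e\le f(y+e)-f(y)+2\lesssim1$ for all unit vectors $e$, so $p$ is bounded. For fixed $p$, \eqref{eq:gap} confines $y$ to a ball of radius $2\sqrt\lambda$. Thus $\operatorname{vol}_{2d}(S)\lesssim\lambda^{d/2}$.

For $y\in[0,1)^d$ define
\[
A_y=\{p:B(y,p)\le\lambda\},\qquad \|z\|_y=\lambda^{-1}\max_{p,p'\in A_y}(p-p')\cdot z,\qquad E_y=\{y+z:\|z\|_y\le\tfrac14\}.
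\]
The compact convex set $A_y$ contains the ball of radius $\sqrt{2\lambda}$ about $p_y$. Hence $E_y$ lies within distance $\sqrt\lambda/8$ of $y$. Also, $E_y-y$ is $\lambda/4$ times the polar body of $A_y-A_y$. By John's theorem, $A_y$ lies between an ellipsoid and its concentric dilate by $d$. Therefore
\begin{equation}\label{eq:product}
\operatorname{vol}(E_y)\operatorname{vol}(A_y)\gtrsim\lambda^d .
\end{equation}

Since $B(y,\cdot)$ is convex and vanishes at $p_y$, every $p$ satisfies
\[
|(p-p_y)\cdot z|\le\max\{\lambda,B(y,p)\}\,\|z\|_y .
\]
We also have the identity
\[
B(y+z,p)=B(y,p)-(p-p_y)\cdot z+\Delta,\qquad \Delta=f(y+z)-f(y)-p_y\cdot z\ge0 .
\]
Taking $p\in\partial f(y+z)$ makes the left side zero, and shows that $\Delta\le\lambda\|z\|_y$ when $\|z\|_y\le1$. Returning to arbitrary $p$, we obtain
\begin{equation}\label{eq:ratio}
\frac12\le\frac{\lambda+B(y',p)}{\lambda+B(y,p)}\le\frac32\qquad(y'\in E_y,\ p\in\R^d).
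\end{equation}

In particular $E_y\times A_y\subset S$. By \eqref{eq:product}, any pairwise disjoint family of sets $E_{y_i}$ has $O(\lambda^{-d/2})$ members. Take a maximal such family, and assign each $y$ to the first $i$ for which $E_y$ meets $E_{y_i}$. Then $|y-y_i|\le\sqrt\lambda/4$. By \eqref{eq:ratio}, the numbers $\lambda+B(y,p)$ and $\lambda+B(y_i,p)$ agree within a factor $3$. So $\lambda+B(\cdot,p)$ varies by a factor of at most $9$ on each cell.

Finally, fix $w$ and $y$. Let $l$ be the tangent plane at $y$ of the convex function $w+|\cdot|^2$, and let $p$ be its slope. Since $l\le f$, we have $f-l=B(\cdot,p)+a$ for a constant $a\ge0$. Moreover $f_0-w\le f-l$, with equality at $y$. Thus
\[
\lambda+(f_0-w)(y')\le\lambda+B(y',p)+a\le9\big(\lambda+B(y,p)+a\big)=9\big(\lambda+(f_0-w)(y)\big).\qedhere
\]
\end{proof}

For a Cole--Hopf functional $F$, put
\[
\varphi=\sup_{u\in\U}\,(u-F(u)),\qquad \psi_u=\varphi-u+F(u)\ge0 .
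\]

\begin{lemma}\label{lem:cells}
For $0<\lambda\le1$ there is a partition of $[0,1)^d$ into $N_\lambda\lesssim\lambda^{-d/r}$ cells of diameter at most $\lambda^{1/r}$ such that
\begin{equation}\label{eq:cells}
\psi_u(y')\le C_0(\lambda+\psi_u(y))
\end{equation}
for all $u\in\U$ and all $y,y'$ in the same cell. For each cell $Q$ there is $u_Q\in\U$ with $\psi_{u_Q}\le2C_0\lambda$ on $Q$.
\end{lemma}

\begin{proof}
Let $h=\lambda^{1/r}$. Convolution with a fixed smooth even kernel at scale $h$ gives functions $u_h$ with $\|u-u_h\|_\infty\le Ch^r$ and $\|\nabla^2u_h\|_{\rm op}\le Ch^{r-2}$. Apply Lemma~\ref{lem:convex}, with parameter $h^2$, to the functions $C^{-1}h^{2-r}(u_h-F(u))$. After multiplication by $Ch^{r-2}$, their gaps to the envelope differ from $\psi_u$ by at most $2C\lambda$. This gives \eqref{eq:cells}. For the last claim, use the definition of $\varphi$ to choose $u_Q$ with $\psi_{u_Q}\le\lambda$ at one point of $Q$.
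\end{proof}

When $\kappa>0$, define on each cell
\[
d\nu_Q=e^{(u_Q-F(u_Q))/\kappa}\,d\mu|_Q,\qquad g_{u,Q}=e^{(\psi_{u_Q}-\psi_u)/\kappa}.
\]
Because $e^{(u-F(u))/\kappa}d\mu$ is a probability measure for every $u$,
\begin{equation}\label{eq:mass}
\nu_Q(Q)\le1,\qquad \sum_Q\int g_{u,Q}\,d\nu_Q=1 .
\end{equation}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:width}(i)]
\emph{Rounding.} Let $G$ have the form \eqref{eq:net} with $|G(0)|\le3$. Then $c_j\le3$, and $G\ge-4$ on $\U$. Raising all offsets to at least $-5-\log(8kn)$ does not change $G$ if $\kappa=0$. If $\kappa>0$, it changes $G$ by at most $\kappa k(8kn)^{-1/\kappa}\le1/(8n)$. Rounding the offsets upward and moving the sensors to the grid each cost at most $1/(8n)$. So $G$ is within $1/(2n)$ of a member of $\N_k$, uniformly on $\U$.

Add $0$ to the given inputs. It now suffices to find an unrounded network with error at most $\eps/2$ on them. When $\kappa>0$, moving the mass of $\mu$ to a fine grid changes $F$ by at most $\eps/4$ on $\U$. We therefore assume that $\mu$ has finite support, and aim for error $\eps/4$. Let $C_1$ be a large constant.

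\emph{Case 1: $\kappa\le\lambda:=\eps/(C_1L)$.} Use Lemma~\ref{lem:cells} at level $\lambda$. If $\kappa>0$, then \eqref{eq:mass} implies $\inf\psi_u\le2C_0\lambda+\kappa\log N_\lambda$. If $\kappa=0$, then $\varphi\le-c$, so $\inf\psi_u=0$.

Take one sensor $y_Q$ in each cell, with offset $c_Q=-\varphi(y_Q)$. Then $u(y_Q)+c_Q=F(u)-\psi_u(y_Q)$. A log-sum-exp of $N_\lambda$ terms is within $\kappa\log N_\lambda$ of their maximum. By \eqref{eq:cells}, the error is therefore $O(\lambda(1+\log N_\lambda))$, which is at most $\eps/4$ for large $C_1$. The width is $N_\lambda\lesssim L^{d/r}M_\eps$.

\emph{Case 2: $\kappa>\eps/(C_1L)$.} Here $M\lesssim L^{d/r}M_\eps$ and $\log M\lesssim L$. Use Lemma~\ref{lem:cells} at level $\kappa$, so that $g_{u,Q}\le e^{2C_0}$ on $Q$. Let $m$ be a positive integer, and put
\[
\ell=\kappa^{1/r},\qquad \delta=(\ell/m)^s/\kappa\le1,\qquad \Lambda=\log(40nN_\kappa)\lesssim L .
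\]
Cut each cell into at most $m^d$ subsets, each inside a cube of side $\ell/m$. Split the restriction of $\nu_Q$ to each subset into equal scalar multiples of mass at most $m^{-d}$. This writes $\nu_Q$ as a sum of at most $2m^d$ pieces $\nu_P$.

We claim that on each subset, $g=g_{u,Q}$ has a polynomial approximation $\pi$ of degree $O(L)$ with
\begin{equation}\label{eq:poly}
|g-\pi|\le C\delta g+e^{-\Lambda}.
\end{equation}
If $g\le e^{-\Lambda}$ throughout $Q$, take $\pi=0$. Otherwise $\psi_u\le(2C_0+\Lambda)\kappa$ somewhere in $Q$, and \eqref{eq:cells} gives $|\log g|\lesssim\Lambda$ throughout $Q$. Now $\log g$ equals $(u-u_Q)/\kappa$ plus a constant. Its Taylor polynomial $q$ of degree less than $s$ satisfies $|\log g-q|\lesssim\delta$ on the subset. Hence $|e^q-g|\lesssim\delta g$ and $|q|\lesssim\Lambda$ there. Truncating the series for $e^q$ after $O(\Lambda)$ terms proves \eqref{eq:poly}.

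For a piece $P$, consider the nonnegative measures on the finite support of $\nu_P$ that have the same moments as $\nu_P$ up to this degree. They form a polytope whose vertices have $O(L^d)$ atoms. Writing $\nu_P$ as a convex combination of vertices gives a random vertex $\nu_P'$ with mean $\nu_P$. Draw these vertices independently.

Fix $u$, and write $g-\pi=R'+R''$ with $|R'|\le C\delta g$ and $|R''|\le e^{-\Lambda}$. We bound $\sum_P\int g\,d(\nu'_P-\nu_P)$ term by term. The polynomials contribute zero. The terms $R''$ contribute at most $2N_\kappa e^{-\Lambda}=1/(20n)$. The variables $Z_P=\int R'\,d(\nu'_P-\nu_P)$ are independent and centered, and
\[
|Z_P|\lesssim\delta m^{-d},\qquad
\E Z_P^2\lesssim\delta m^{-d}\,\E\!\int|R'|\,d\nu'_P\lesssim\delta^2m^{-d}\!\int g\,d\nu_P .
\]
By \eqref{eq:mass}, their variances sum to $O(\delta^2m^{-d})$. Suppose $m^d\ge L$. Bernstein's inequality and a union bound give an outcome for which all $2n+1$ inputs satisfy
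\[
\Big|\sum_P\int g\,d\nu_P'-1\Big|\le\eta:=C\delta\sqrt{L/m^d}+\frac1{20n}.
\]

Let $G$ be the network with measure $\sum_Pe^{-(u_Q-F(u_Q))/\kappa}\nu_P'$, where $Q$ is the cell of $P$. The sum in the last display equals $e^{(G(u)-F(u))/\kappa}$. For a large constant $C_2$, choose the least $m$ with
\[
m^d\ge C_2L\Big(1+(\ell^{2s}/\eps^2)^{\frac d{d+2s}}\Big).
\]
Then $\eta\le1/2$, and $\kappa\delta\sqrt{L/m^d}\le\eps/\sqrt{C_2}$. Hence $|G-F|\le2\kappa\eta\le\eps/4$ at the given inputs. Since $M=\ell^{-d}$, the number of atoms is at most a constant times
\[
Mm^dL^d\lesssim L^{d+1}\Big(M+(M/\eps^2)^{\frac d{d+2s}}\Big)\lesssim L^{d+1+d/r}D(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}(ii)]
Let $\Theta(y)=-a(\sum_i\sin^2\pi y_i)^{r/2}$. The function $z\mapsto|z|^r$ is locally $C^r$, and it is smooth when $r=2$. So for small $a>0$,
\[
\|\Theta\|_{C^s}\le\tfrac12,\qquad c_1|y|_\infty^r\le-\Theta(y)\le\tfrac12|y|_\infty^r .
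\]
Given $\lambda\in(0,1]$ with $\lambda\ge\kappa$, let $y_1,\dots,y_{J^d}$ be the grid of mesh $1/J$, where $J=\max\{1,\lfloor(a_0\lambda^{1/r})^{-1}\rfloor\}$ and $a_0$ is a large constant. Thus $J^d\gtrsim\lambda^{-d/r}$. Put $\Theta_j=\Theta(\cdot-y_j)$. If $\kappa>0$ and $|z_l-y_l|_\infty\le\lambda^{1/r}/4$ for all $l$, then
\begin{equation}\label{eq:offdiag}
\sum_{l\ne j}e^{\Theta_j(z_l)/\kappa}\le\sum_{i\in\Z^d\setminus\{0\}}e^{-c_1(a_0\|i\|_\infty/2)^r\lambda/\kappa}\le\tfrac18e^{-2\lambda/\kappa}.
\end{equation}
Fix a constant $\lambda_0\in(0,1/4]$ such that $J\ge2$ whenever $\lambda\le\lambda_0$.

\emph{Construction 1: one sign for each grid point.} Let $\lambda\le\lambda_0$ and $0<\eps\le\lambda$. If $\kappa=0$, use sensors $y_j$ and offsets $\eps\omega_j$. Since $\Theta_j(y_l)\le-2\lambda$ for $l\ne j$, we get $F_\omega(\Theta_j)=\eps\omega_j$.

If $\kappa>0$, consider the equations
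\begin{equation}\label{eq:fixed}
\alpha_j=e^{\eps\omega_j/\kappa}-\sum_{l\ne j}\alpha_le^{\Theta_j(y_l)/\kappa}.
\end{equation}
By \eqref{eq:offdiag}, the right side maps the box $[\frac12e^{-\eps/\kappa},e^{\eps/\kappa}]^{J^d}$ into itself. So there is a solution in this box. The measure $J^{-d}\sum_j\alpha_j\delta_{y_j}$ gives $F_\omega(\Theta_j)=\eps\omega_j-\kappa\log J^d$ and $|F_\omega(0)|\le\eps+\kappa\log2\le1/2$.

In both cases, fix one sign and call its input $w_0$. This yields \eqref{eq:cube} with $K\gtrsim\lambda^{-d/r}$, for every $\eps\le\lambda$.

\emph{Construction 2: many signs near each grid point.} Let $\lambda=\kappa>0$ and $\ell=\kappa^{1/r}$. Let $m$ be a power of two, $N=m^d$, and let $W$ be an $N\times N$ Hadamard matrix. In the grid $y_j+\frac\ell{8m}\{0,\dots,2m\}^d$ choose $2N$ distinct points $y_{j,b}^\pm$, $1\le b\le N$, other than $y_j$.

Let $0<\delta\le c_2(\ell/m)^s/\kappa$, where $c_2\le1/2$ is a small constant. For $1\le i\le N$, form $w_{j,i}$ by adding to $\Theta_j$ smooth bumps of radius $\ell/(20m)$ and height $\kappa\log(1\pm\delta W_{ib})$ at the points $y^\pm_{j,b}$. The bumps have disjoint supports, and their heights are at most $2c_2(\ell/m)^s$ in absolute value. Hence $w_{j,i}\in\U$.

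Given sign vectors $\omega_j\in\{\pm1\}^N$, put $z_j=W^\top\omega_j/\sqrt N$. Then $Wz_j=\sqrt N\omega_j$ and $\|z_j\|_1\le N$. Write $(\cdot)_\pm$ for the positive and negative parts, and set
\[
\mu_\omega=\sum_j\Big(\alpha_j\delta_{y_j}+\sum_{b,\pm}\frac{(z_{j,b})_\pm}{4N}\,e^{-\Theta_j(y^\pm_{j,b})/\kappa}\,\delta_{y^\pm_{j,b}}\Big).
\]
Suppose all $\alpha_j\in[\frac12,1]$. Each of the $J^d$ clusters then has mass in $[\frac12,\frac32]$. In $\int e^{\Theta_j/\kappa}d\mu_\omega$, the atom $y_j$ contributes $\alpha_j$, and the rest of its cluster contributes at most $1/4$. By \eqref{eq:offdiag}, the other clusters contribute at most $3/16$. The same fixed point argument as before gives $\alpha_j\in[\frac12,1]$ for which all these integrals equal $1$. Consequently
\[
\int e^{w_{j,i}/\kappa}\,d\mu_\omega=1+\frac{\delta(Wz_j)_i}{4N}=1+\frac{\delta\,\omega_{j,i}}{4\sqrt N}.
\]
Use the measure $J^{-d}\mu_\omega$ and take $w_0=\Theta_1$. Then $|F_\omega(0)|\le\log2<3/4$, and \eqref{eq:cube} holds with $K\gtrsim Mm^d$ and $\eps=\kappa\operatorname{artanh}(\delta/(4\sqrt N))$. Varying $\delta$ gives every $\eps\le\frac14c_2(\ell/m)^sm^{-d/2}$.

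\emph{Choice of construction.} Put $\ell=\kappa^{1/r}$, and note that $\ell^s\le\kappa$. If $t\le\ell^s$, use Construction~2 with the largest $m$ such that $(\ell/m)^sm^{-d/2}\ge t$. It gives $K\gtrsim(M/t^2)^{d/(d+2s)}\ge D(t)/2$.

If $t>\ell^s$, then $D(t)\le2M_t$. When $\kappa\le\lambda_0$, use Construction~1 with $\lambda=\max\{\kappa,\lambda_0t\}$. When $\kappa>\lambda_0$, we have $D(t)\lesssim1$ and $\ell\gtrsim1$, so Construction~2 with $m=1$ suffices. In every case $\eps=ct$ is allowed if $c$ is small.
\end{proof}

The next two lemmas convert Theorem~\ref{thm:width} into statistical bounds. Their constants are absolute, and they hold for either input class.

\begin{lemma}\label{lem:upper}
\begin{enumerate}[label=(\alph*)]
\item Let $\N$ be a finite class of functionals. Suppose that on any $2n$ inputs, each member of a class $\mathcal G$ is within $t$ of some member of $\N$. For a fixed functional $F$ and an estimator $\widehat G\in\mathcal G$, put $\Delta=|\widehat G-F|$. For a fresh input $u\sim\gamma$,
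\[
\Prob(\Delta(u)>3t)\le\frac2n\sum_{i=1}^n\Prob(\Delta(u_i)>t)+\min\Big\{1,\frac{3\log|\N|}n\Big\}.
\]
\item Suppose that the conclusion of Theorem~\ref{thm:width}(i) holds with widths $k(t)$, $t\in[1/n,1]$, and put $\Ent(t)=\log|\N_{k(t)}|$. Then \eqref{eq:erm} with $k=k(\eps)$ satisfies
\[
\Egen(\widehat\Phi)\le C\Big(\tau^2+\eps^2+\frac{\sigma^2\Ent(\eps)}n+\int_{1/n}^1t\min\Big\{1,\frac{\Ent(t)}n\Big\}dt\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw $n$ fresh inputs $u_i'$. For $G\in\N$, let $a_G$ be the indicator of $\{|G-F|>2t\}$. Approximating $\widehat G$ on all $2n$ inputs gives
\[
\sum_i\big(1_{\Delta(u_i')>3t}-2\cdot1_{\Delta(u_i)>t}\big)\le\max_{G\in\N}\sum_i\big(a_G(u_i')-2a_G(u_i)\big).
\]
Since $e^{1/3}-1\le1-e^{-2/3}$, we have $\E\exp((a_G(u_i')-2a_G(u_i))/3)\le1$. The expected maximum is therefore at most $3\log|\N|$. Divide by $n$, and note that the bound with $1$ is trivial.

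(b) Fix $x$, and put $F=\Phi(\cdot)(x)$ and $\widehat G=\widehat G_x$. Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Choose $G^*\in\N_{k(\eps)}$, depending only on the inputs, within $\eps$ of $F$ at $0,u_1,\dots,u_n$. Then $G^*\in\F_2$. Minimality gives $\|\widehat G-G^*\|_n^2\le2\langle v(x)-G^*,\widehat G-G^*\rangle_n$, so
\[
\|\widehat G-G^*\|_n\le2(\eps+\tau)+2\max_{G\in\N_{k(\eps)}}\frac{|\langle\xi(x),G-G^*\rangle_n|}{\|G-G^*\|_n},
\]
with $0/0=0$. Given the inputs, the ratios are absolute values of sub-Gaussian variables with parameter $\sigma/\sqrt n$. Thus $\E\|\Delta\|_n^2\le C(\tau^2+\eps^2+\sigma^2\Ent(\eps)/n)$.

Since $\Delta\le5$ and tail probabilities are monotone,
\[
\E\Delta(u)^2\le\frac9{n^2}+C\int_{1/n}^1t\,\Prob(\Delta(u)>3t)\,dt .
\]
Part (a), with $\mathcal G=\F_2$, now gives
\begin{equation}\label{eq:transfer}
\E\Delta(u)^2\le C\Big(n^{-2}+\E\|\Delta\|_n^2+\int_{1/n}^1t\min\{1,\Ent(t)/n\}\,dt\Big).
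\end{equation}
Integrating over $x$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:lower}
If functionals $F_\omega\in\F_1$ satisfy \eqref{eq:cube}, then the minimax risk is at least
\[
\frac1{16}\min\Big\{\eps^2,\ \frac{K\max\{\eps^2,\sigma^2\}}{2n}\Big\}.
\]
\end{lemma}

\begin{proof}
We use Assouad's argument. Let $\Phi_\omega(u)$ be the constant function $F_\omega(u)$. Let $\xi_i$ be a constant function with law $N(0,\sigma^2)$, and let $e_i=0$. Give each of $w_1,\dots,w_K$ probability
\[
p=\min\{1/K,\ \max\{1,\sigma^2/\eps^2\}/(2n)\},
\]
and give the remaining probability to $w_0$.

If $\omega$ and $\omega'$ differ in one sign, the Hellinger affinity of the two data distributions is $(1-p(1-e^{-\eps^2/(2\sigma^2)}))^n$, where the exponential is zero if $\sigma=0$. This is at least $(1-\frac1{2n})^n\ge1/2$. The average error of any test is at least a quarter of the squared affinity, hence at least $1/16$.

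Test $\omega_i$ by the sign of $\int_X\widehat\Phi(w_i)-b_i$. An error contributes at least $p\eps^2$ to the loss. Averaging over $\omega$ gives risk at least $Kp\eps^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate} and Remark~\ref{rem:interp}]
The number $t_*\in[0,1]$ exists because $\theta D(1)\le1$. Put $a_n=\sup_{0<t\le1}t^2\min\{1,D(t)/n\}$. We first check that
\begin{equation}\label{eq:rho}
a_n+t_*^2\asymp\rho_n .
\end{equation}
The function $t^2D(t)$ increases on $(0,\kappa]$, and $D(t)\asymp t^{-d/r}$ for $t\ge\kappa$. Hence $a_n\asymp\sup_{\kappa\le t\le1,\,t>0}\min\{t^2,t^{2-d/r}/n\}$. This equals $1/n$ if $d\le2r$, and $\min\{n^{-2r/d},\kappa^2M/n\}$ if $d>2r$. In both cases it is comparable to the sum of the first two terms of $\rho_n$. Also
\[
D(t)\asymp\min\{t^{-d/r},\ M+(M/t^2)^{d/(d+2s)}\}.
\]
Solving $t^2=\theta D(t)$ gives the third term, which proves \eqref{eq:rho}.

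For the upper bound, $\Ent(t)\lesssim k(t)L\lesssim L^{d+2+d/r}D(t)$. So the integral in Lemma~\ref{lem:upper}(b) is $O(L^{d+3+d/r}a_n)$. For $\eps=\max\{t_*,1/n\}$ we have $\eps^2+\theta D(\eps)\le2t_*^2+n^{-2}$, and the bound follows. Inequality \eqref{eq:transfer} holds for any estimator in $\F_2$. In Remark~\ref{rem:interp} we have $\|\Delta\|_n\le3\tau+1/n$, which gives the claim made there.

For the lower bound, Theorem~\ref{thm:width}(ii) and Lemma~\ref{lem:lower} give
\[
\Risk_n\gtrsim\min\{t^2,\ D(t)\max\{t^2,\sigma^2\}/n\}\qquad(0<t\le1).
\]
Hence $\Risk_n\gtrsim a_n+t_*^2$. Finally, the two operators $\Phi(u)\equiv u(0)\pm\tau/2$ produce identical data when $e_i=\mp\tau/2$. Therefore $\Risk_n\ge\tau^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:highd}]
All constants in this proof are absolute, and $\N_k$ is defined with $s=1$. The torus has diameter $1/2$ for $|\cdot|_\infty$, so every input has oscillation at most $1/2$.

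Let $\bar\mu$ be $\mu$ normalized to mass one. Under $\bar\mu$, the variable $e^{u/\kappa}/\int e^{u/\kappa}d\bar\mu$ has mean one, and both its maximum and its variance are at most $e^{1/(2\kappa)}$. Sample $k(t)=\lceil Ce^{1/(2\kappa)}L/t^2\rceil$ sensors from $\bar\mu$, and divide the mass of $\mu$ equally among them. By Bernstein's inequality, some outcome reproduces $\int e^{u/\kappa}d\mu$ with relative error at most $t/4$ on any $2n$ prescribed inputs. The resulting network has error at most $t/2$ and satisfies $G(0)=F(0)$. The rounding step in the proof of Theorem~\ref{thm:width}(i) applies unchanged.

Counting networks gives $\Ent(t)\le Ck(t)\,d\kappa^{-1}\log(edn)\le C\Gamma/(Lt^2)$. Lemma~\ref{lem:upper}(b) bounds the risk by
\[
C\big(\tau^2+\eps^2+\sigma^2\Gamma/(n\eps^2)+\Gamma/n\big).
\]
Take $\eps^2=\max\{n^{-2},\sigma\sqrt{\Gamma/n}\}$. If this exceeds one, the claimed bound is trivial.

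For the lower bound we may assume $K\ge1$. Choose $K+1$ points $y_j\in\{0,\frac12\}^d$, and put $\Theta_j(y)=-|y-y_j|_\infty$. Then
\[
\sum_{l\ne j}e^{\Theta_j(y_l)/\kappa}=Ke^{-1/(2\kappa)}\le\tfrac12e^{-2\eps/\kappa}.
\]
This still gives a solution of \eqref{eq:fixed} with all $\alpha_j\in[\frac12e^{-\eps/\kappa},e^{\eps/\kappa}]$. The measures $(K+1)^{-1}\sum_j\alpha_j\delta_{y_j}$, with one sign fixed, satisfy \eqref{eq:cube} and $|F_\omega(0)|\le\eps+\log2<1$. Apply Lemma~\ref{lem:lower}. The last assertion of the theorem follows from the upper bound and from the lower bound with $\eps=1/8$.
\end{proof}

\subsection{Proofs for the equations in Section~\ref{sec:pde}}

\begin{proof}[Proof of Proposition~\ref{prop:pde}]
Each lower bound uses finitely many operators $\Phi(u)\equiv F(u)$, where $F$ has the form \eqref{eq:net} and $|F(0)|<1$. It suffices to approximate each of them within any $\zeta>0$, uniformly in $u$ and $x$, by a solution operator of the stated type. Indeed, for $\zeta\le\tau/2$ the solver errors can cancel the difference, so the data distributions are unchanged. Letting $\zeta\to0$ then recovers the bounds.

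For a smooth function $c$, put $F_c(u)=\kappa\log\int e^{(u+c)/\kappa}dy$ if $\kappa>0$, and $F_c(u)=\max(u+c)$ if $\kappa=0$. The inputs are bounded and equicontinuous, so we can choose $c$ with $|F_c-F|\le\zeta/3$ on all of them. For $\kappa>0$, let $e^{c/\kappa}$ be $\mu$ convolved with a narrow periodic heat kernel. For $\kappa=0$, take a smooth uniform approximation of $\max_j(c_j-R|y-y_j|_\infty)$ with $R$ large.

Consider $v_t=\kappa\Delta v+|\nabla v|^2+\chi(t)c(x)$, where $\chi\ge0$ is smooth, is supported in $(0,t_0)$, and has integral one. Let $\tilde u$ be a mollification of $u$ at a fixed small scale. For a constant $C'$ independent of $u$ and $t_0$, the functions
\[
\tilde u+c\int_0^t\chi\ \pm\ \big(C't+\|u-\tilde u\|_\infty\big)
\]
are a supersolution and a subsolution. Choose first the mollification scale and then $t_0$. The comparison principle gives $\|v(\cdot,t_0)-(u+c)\|_\infty\le\zeta/3$ for all inputs.

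After time $t_0$ the flow is unforced, and it does not increase sup-norm distances. Started from $u+c$, it converges to the constant $F_c(u)$, uniformly in $u$. For $\kappa>0$ this holds because the periodic heat kernel tends uniformly to one. For $\kappa=0$ it follows from the Hopf--Lax formula $\max_y\{(u+c)(y)-\operatorname{dist}(x,y)^2/(4t)\}$. Thus $\|v(\cdot,T)-F(u)\|_\infty\le\zeta$ for large $T$. Rescaling $[0,T]$ to $[0,1]$ gives \eqref{eq:hjb} with $A=TI$ and $b=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:burgers}]
Take $d=s=1$ and $u(x)=-\frac12\int_0^xU(y,0)\,dy$, so that $u\in\U$. Then $U=-2v_x$, where $v$ solves \eqref{eq:hjb} with $A=1$ and $b=0$. The data determine the periodic function
\[
Y(u)(x)=\Phi(u)(x)-\Phi(u)(0)=-\tfrac12\int_0^xU(y,1)\,dy
\]
at each training input. For each $x$, let $\widehat Y(\cdot)(x)$ be the first difference of two members of $\N_{k(1/n)}\cap\F_2$ that fits these values within $2/n$. One exists by Theorem~\ref{thm:width}(i).

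For $2/n\le t\le2$, apply Lemma~\ref{lem:upper}(a) with $\mathcal G=\F_2-\F_2$ and $\N=\N_{k(t/2)}-\N_{k(t/2)}$. The training term vanishes, and $D(t/2)\le4/t$. Hence
\[
\Prob\big(|\widehat Y(u)(x)-Y(u)(x)|>3t\big)\lesssim\frac{L^4}{nt}.
\]
The error is at most $10$, so integration gives $\E|\widehat Y(u)(x)-Y(u)(x)|\lesssim L^5/n$.

Put $\widehat U(x)=-2(\widehat Y(u)(x+h)-\widehat Y(u)(x))/h$. With $Y$ in place of $\widehat Y$, this is the average of $U(\cdot,1)$ over $[x,x+h]$, which is within $Bh$ of $U(\cdot,1)$ in $L^1$. Therefore $\E\|\widehat U-U(\cdot,1)\|_{L^1}\lesssim Bh+L^5/(nh)$. Taking $h=n^{-1/2}$ completes the proof.
\end{proof}

\end{document}
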